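\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\GUE}{GUE}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M_N}
\newcommand{\Pp}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\newcommand{\el}{\stackrel{(d)}{=}}
\newcommand{\cvd}{\xrightarrow[T\to\infty]{(d)}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Fluctuations in Wschebor's theorem for the Hermitian Brownian motion: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

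\begin{document}
\maketitle

\begin{abstract}
In 2025, C. Donati-Martin and A. Rouault obtained a central limit theorem for time integrals of Hermite trace polynomials of a Hermitian Brownian motion of fixed size, smoothed by a compactly supported kernel. They computed the spectral moments of the limit and decomposed it into a GUE part and an independent scalar part. We give a short proof of their whole statement from Wick's formula and the central limit theorem for i.i.d.\ variables. The limit is a linear image of a Gaussian tensor, and both of its descriptions are read off one formula for the moments of this tensor.
\end{abstract}

\section{Introduction}\label{intro}

Wschebor showed in 1992 \cite{W92} that, for almost every path of a real Brownian motion $B$, the image of the Lebesgue measure on $[0,1]$ under
\[
s\mapsto \varepsilon^{-1/2}(B_{s+\varepsilon}-B_s)
\]
tends to $\N(0;1)$ as $\varepsilon\to0$; see \cite{W06} for later developments. After the change of scale $T=1/\varepsilon$, the fluctuations around this limit are those of the integral over $[0,T]$ of a function of a Gaussian moving average. They are described by the Breuer--Major theorem \cite{BM} in terms of Hermite polynomials.

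Donati-Martin and Rouault \cite{DR} carried this picture over to matrices. Let $X$ be a moving average of the $N\times N$ Hermitian Brownian motion, with a compactly supported kernel of norm $1$ in $L^2$. Let $H_{\alpha_n}(M)$, $n\geq1$, be the Hermite trace polynomial of Anshelevich and Buzinski \cite{AB} with leading term $\pm M^n$. The main theorem of their paper, \cite[Th.~5.4]{DR}, says that for fixed $n$ and $N$
\[
M_T=\frac1{\sqrt T}\int_0^T H_{\alpha_n}(X_t)\,dt
\]
converges in distribution to a unitarily invariant Gaussian matrix. It also expresses, as sums over pairings, the spectral moments of the limit and the coefficients of its decomposition into a GUE matrix and a scalar matrix.

In \cite{DR} these assertions are obtained separately. Convergence comes from Arcones' multidimensional Breuer--Major theorem \cite{Arc}. The $k$th moment comes from a product formula of \cite{AB}, followed by spanning-tree estimates of $k$-fold integrals. The decomposition comes from the classification of isotropic Gaussian matrices and from an expansion of the covariance in trace monomials.

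The purpose of this note is to prove the same theorem (Theorem \ref{main} below) without these tools. We let $T\to\infty$ \emph{before} multiplying any matrices. The polynomial $H_{\alpha_n}(M)$ is a linear image of the tensor
\begin{equation}\label{defh}
h_n(M)=\E\big[(\ii G-M)^{\otimes n}\big],
\end{equation}
where $G$ is a GUE matrix. The matrix $\ii G-X_t$ has no self-contractions, so that Wick's formula gives the covariance of $h_n(X_t)$ at once. The normalized integral of this process converges to a Gaussian tensor, whose moments are given by formula \eqref{key}. The spectral moments and the decomposition are two traces of that formula. All the asymptotics in $T$ rest on second moments. The same argument gives the limit for every other permutation of $\{0,\dots,n\}$, a case left aside in \cite{DR}.

The ingredients are classical, and only their arrangement is ours. Formula \eqref{defh} imitates the representation $\E(x+\ii\N)^n$ of the Hermite polynomials (see \cite{NO}); an analogue for matrix-variate Hermite polynomials is mentioned in \cite[Sec.~6]{DR}. Proposition \ref{rep} is a form of the fact, proved in \cite{AB}, that the entries of Hermite trace polynomials are multivariate Hermite polynomials. Lemma \ref{flip} is the index computation behind the genus expansion \cite[Lecture 22]{NS}, and tensor powers were used to study traces of the unitary Brownian motion by L\'evy \cite{Levy}. Lemma \ref{clt} is a continuous-time version of the theorem of Hoeffding and Robbins \cite{HR}, with the usual proof by Bernstein's blocks. We include proofs of all three statements.

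Sec.~\ref{sec:scal} contains the scalar limit theorem that we need. Sec.~\ref{sec:herm} gives the tensor form of the Hermite trace polynomials, and Sec.~\ref{sec:fluc} the statement and the proof of the theorem.

\section{The scalar case}\label{sec:scal}

A process $(y_t)_{t\in\R}$ is called $R$-dependent if $(y_s)_{s\leq t}$ and $(y_s)_{s\geq t+R}$ are independent for every $t$.

\begin{lemma}\label{clt}
Let $(y_t)$ be real, centered, strictly stationary, continuous in $L^2$ and $R$-dependent. Set $r(t)=\E(y_0y_t)$ and $v=\int_\R r(t)\,dt$. Then $v\geq 0$ and
\[
\frac1{\sqrt T}\int_0^Ty_t\,dt\cvd\N(0;v).
\]
\end{lemma}

\begin{proof}
The function $r$ is bounded and vanishes outside $[-R,R]$. If $J$ is a finite union of intervals, of total length $|J|<\infty$, and $S_J=\int_Jy_t\,dt$, then
\begin{equation}\label{var}
\E S_J^2=\iint_{J^2}r(t-s)\,ds\,dt\leq|J|\,\|r\|_1 .
\end{equation}
For $L>R$ we have in particular
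\[
v_L:=\frac1L\,\E S_{[0,L-R]}^2=\int_\R\Big(1-\frac{R+|t|}L\Big)_+r(t)\,dt\xrightarrow[L\to\infty]{}v .
\]
Fix $L$ and let $J$ be the union of the intervals $[jL,(j+1)L-R]$, $0\leq j<\lfloor T/L\rfloor$. Then $S_J$ is a sum of $\lfloor T/L\rfloor$ centered i.i.d.\ variables, so $S_J/\sqrt T$ converges in distribution to $\N(0;v_L)$. The set $[0,T]\setminus J$ has length at most $RT/L+L$. Applying \eqref{var} to it, we get for $\theta\in\R$
\[
\limsup_{T\to\infty}\Big|\E e^{\ii\theta S_{[0,T]}/\sqrt T}-e^{-\theta^2v_L/2}\Big|\leq|\theta|\sqrt{R\|r\|_1/L}\,.
\]
It remains to let $L\to\infty$.
\end{proof}

\section{Matricial case: fluctuations}\label{sec:mat}

Fix integers $n,N\geq1$. We write $\M$ for the algebra of complex $N\times N$ matrices, $\tr=N^{-1}\Tr$ and $[m]=\{1,\dots,m\}$. Let $(W_t)_{t\in\R}$ be the bilateral Hermitian Brownian motion. It is normalized so that the Hermitian Gaussian matrices $W(f)=\int f\,dW$, for real $f\in L^2(\R)$, satisfy
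\begin{equation}\label{covW}
\E\big[W(f)_{ij}W(g)_{i'j'}\big]=\langle f,g\rangle N^{-1}\delta_{ij'}\delta_{ji'} .
\end{equation}
When $\|f\|_2=1$, the law of $W(f)$ is denoted by $\GUE(N^{-1})$. The letters $G,G'$ stand for matrices with this law, independent of each other and of $W$.

\subsection{Hermite trace polynomials and tensors}\label{sec:herm}

Let $S_0(m)$ be the group of permutations of $\{0,1,\dots,m\}$, and let $\cyc_0(\alpha)$ count the cycles of $\alpha$ which avoid $0$. If $(0\,p_1\dots p_r)$ is the cycle of $\alpha$ through $0$, set
\begin{equation}\label{defTr}
\Tr_\alpha(A_1\otimes\dots\otimes A_m)=A_{p_1}\cdots A_{p_r}\prod_{\text{other cycles }(q_1\dots q_s)}\Tr(A_{q_1}\cdots A_{q_s}),
\end{equation}
an empty product of matrices being $I_N$. This defines a linear map from $\M^{\otimes m}$ to $\M$. For $\alpha_m=(0\,1\dots m)$ it is the multiplication $A_1\otimes\dots\otimes A_m\mapsto A_1\cdots A_m$.

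Let $\Pp_{1,2}(m)$ be the set of partitions of $[m]$ into singletons and pairs, and $\Pp_2(m)$ the subset of pairings. We view $\pi\in\Pp_{1,2}(m)$ as an involution in $S_0(m)$ fixing $0$. The union of its pairs is $\supp\pi$, their number is $l=l(\pi)$, and $\pi\alpha$ means $\pi\circ\alpha$.

\begin{definition}[\cite{AB}, with the sign used in \cite{DR}]
For $\alpha\in S_0(n)$ and $\pi\in\Pp_{1,2}(n)$, erase the elements of $\supp\pi$ from the cycles of $\pi\alpha$ and relabel the others in increasing order. Call the result $\beta_\pi(\alpha)\in S_0(n-2l)$, and put
\[
a(\alpha,\pi)=\cyc_0(\beta_\pi(\alpha))-\cyc_0(\pi\alpha)+l .
\]
The Hermite trace polynomial of index $\alpha$ and variance parameter $1$ is
\begin{equation}\label{defH}
H_\alpha(M)=\sum_{\pi\in\Pp_{1,2}(n)}(-1)^{n-l}N^{-a(\alpha,\pi)}\Tr_{\beta_\pi(\alpha)}\big(M^{\otimes(n-2l)}\big).
\end{equation}
\end{definition}

We regard $B\in\M^{\otimes m}$ as a matrix $(B_{u,v})$ indexed by maps $u,v:[m]\to[N]$, with $(A_1\otimes\dots\otimes A_m)_{u,v}=\prod_p(A_p)_{u(p)v(p)}$. For $\pi\in\Pp_{1,2}(m)$, let $F_\pi$ be the permutation matrix which exchanges the factors paired by $\pi$:
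\[
(F_\pi)_{u,v}=\mathbf 1_{\{v=u\circ\pi\}} .
\]
Thus \eqref{covW} reads $\E[W(f)\otimes W(g)]=\langle f,g\rangle N^{-1}F_{(12)}$.

Wick's formula \cite[Th.~1.28]{Jan} states that centered jointly Gaussian variables satisfy
\begin{equation}\label{wick}
\E(z_1\cdots z_m)=\sum_{\pi\in\Pp_2(m)}\ \prod_{\{p,q\}\in\pi}\E(z_pz_q).
\end{equation}
By multilinearity it holds for complex linear combinations of such variables. Let $Z_1,\dots,Z_m$ be centered jointly Gaussian matrices, Hermitian or not, with $\E[Z_p\otimes Z_q]=c_{pq}N^{-1}F_{(12)}$ for $p<q$. Entry by entry, \eqref{wick} says that
\begin{equation}\label{wickT}
\E[Z_1\otimes\dots\otimes Z_m]=N^{-m/2}\sum_{\pi\in\Pp_2(m)}\Big(\prod_{\{p<q\}\in\pi}c_{pq}\Big)F_\pi .
\end{equation}

\begin{lemma}\label{flip}
For $\alpha\in S_0(m)$, $\pi\in\Pp_{1,2}(m)$ and $B\in\M^{\otimes m}$,
\[
\Tr_\alpha(F_\pi B)=\Tr_{\pi\alpha}(B).
\]
\end{lemma}

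\begin{proof}
Let $e_{ij}$ be the matrix units. Writing out the products in \eqref{defTr} gives
\[
\Tr_\alpha(B)=\sum_{u:\{0,\dots,m\}\to[N]}B_{u,\,u\circ\alpha}\ e_{u(\alpha(0)),\,u(0)},
\]
where the subscripts of $B$ are restricted to $[m]$. Now $(F_\pi B)_{u,\,u\circ\alpha}=B_{u\circ\pi,\,u\circ\alpha}$, and the change of variable $u\mapsto u\circ\pi$ gives the result.
\end{proof}

For a Hermitian matrix $M$, let $h_n(M)\in\M^{\otimes n}$ be given by \eqref{defh}. It is a polynomial function of $M$, and it is Hermitian because $G\el-G$.

\begin{proposition}\label{rep}
For every $\alpha\in S_0(n)$ we have $H_\alpha(M)=\Tr_\alpha(h_n(M))$.
\end{proposition}

\begin{proof}
Expand $(\ii G-M)^{\otimes n}$ and apply \eqref{wickT} to the factors occupied by $G$:
\[
h_n(M)=\sum_{\pi\in\Pp_{1,2}(n)}(-1)^{n-l}N^{-l}F_\pi D_\pi ,
\]
where $D_\pi$ is the tensor product with $I_N$ at the places in $\supp\pi$ and $M$ elsewhere. By Lemma \ref{flip}, $\Tr_\alpha(F_\pi D_\pi)=\Tr_{\pi\alpha}(D_\pi)$. In the last expression the factors $I_N$ may be erased, at the price of a factor $\Tr I_N=N$ for each cycle which disappears entirely. There are $\cyc_0(\pi\alpha)-\cyc_0(\beta_\pi(\alpha))=l-a(\alpha,\pi)$ such cycles, and we obtain \eqref{defH}.
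\end{proof}

Cut $[nk]$ into $k$ consecutive blocks of length $n$, and let $\Pi_{n,k}$ be the set of pairings of $[nk]$ which map each block onto a different block. It is empty for odd $k$. The set $\Pi_{n,2}$, written $\Pp_2(n,n)$ in \cite{DR}, consists of the $n!$ matchings of $\{1,\dots,n\}$ with $\{n+1,\dots,2n\}$.

\begin{proposition}\label{cov}
If $\|f\|_2=\|g\|_2=1$, then $\E\,h_n(W(f))=0$ and
\[
\E\big[h_n(W(f))\otimes h_n(W(g))\big]=\langle f,g\rangle^nN^{-n}\sum_{\pi\in\Pi_{n,2}}F_\pi .
\]
\end{proposition}

\begin{proof}
Put $Z=\ii G-W(f)$ and $Z'=\ii G'-W(g)$. Conditioning on $W$ shows that the two expectations are $\E[Z^{\otimes n}]$ and $\E[Z^{\otimes n}\otimes Z'^{\otimes n}]$. Since $\ii^2+1=0$,
\[
\E[Z\otimes Z]=\E[Z'\otimes Z']=0,\qquad \E[Z\otimes Z']=\langle f,g\rangle N^{-1}F_{(12)} .
\]
So a pairing contributes to \eqref{wickT} only if each of its pairs joins a $Z$ to a $Z'$.
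\end{proof}

\subsection{Fluctuations}\label{sec:fluc}

Let $\varphi\in L^2(\R)$ be real and compactly supported, with $\|\varphi\|_2=1$. Set
\[
X_t=W(\varphi(t-\cdot)),\qquad\rho(t)=\int_\R\varphi(t+s)\varphi(s)\,ds,\qquad\sigma_n^2=\int_\R\rho(t)^n\,dt .
\]

\begin{theorem}[Donati-Martin and Rouault \cite{DR}]\label{main}
Let $n,N\geq1$ be fixed and let $\varphi$ be as above. As $T\to\infty$,
\[
M_T=\frac1{\sqrt T}\int_0^TH_{\alpha_n}(X_t)\,dt
\]
converges in distribution to a centered Gaussian Hermitian matrix $M_\infty$ with the following properties.
\begin{enumerate}
\item[1)] Its law is invariant under unitary conjugation. One can write $M_\infty=U^*DU$ with $D$ diagonal and $U$ Haar distributed and independent of $D$.
\item[2)] Its empirical spectral distribution $\mu_{M_\infty}$ satisfies, for every $k\geq1$,
\begin{equation}\label{moments}
\E\int x^k\,d\mu_{M_\infty}(x)=\E\tr(M_\infty^k)=\sigma_n^k\sum_{\pi\in\Pi_{n,k}}N^{\cyc_0(\pi\alpha_{nk})-nk/2}.
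\end{equation}
\item[3)] With $G\el\GUE(N^{-1})$ and $\xi\el\N(0;N^{-2})$ independent,
\begin{equation}\label{dec}
M_\infty\el\sigma_n\,(a_{n,N}G+b_{n,N}\,\xi I_N).
\end{equation}
Here, if $\tilde\alpha=(0)(1\dots n)(n+1\dots2n)$ and $\Pi'$ is the set of $\pi\in\Pi_{n,2}$ for which one cycle of $\pi\tilde\alpha$ contains both $n$ and $2n$,
\begin{equation}\label{ab}
a_{n,N}^2=\sum_{\pi\in\Pi'}N^{\cyc_0(\pi\tilde\alpha)-n},\qquad
b_{n,N}^2=\sum_{\pi\in\Pi_{n,2}\setminus\Pi'}N^{\cyc_0(\pi\tilde\alpha)-n}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{DR} the kernel also has bounded variation, which is not needed here. The cycle count in \eqref{ab} is written $\cyc$ there; as the examples of that paper show, the cycle $(0)$ is not counted. Eigenvectors are not unique, so $U$ in 1) is, as usual, chosen with the help of some independent randomness.
\end{remark}

\begin{proof}
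The process $Y_t=h_n(X_t)$ takes its values in the real vector space of Hermitian elements of $\M^{\otimes n}$. It is stationary and continuous in $L^2$, being a polynomial in the Gaussian process $X$, which has these properties. If $\varphi$ vanishes outside an interval of length $R$, it is $R$-dependent, since $W$ has independent increments. By Proposition \ref{cov} it is centered and
\[
\E[Y_0\otimes Y_t]=\rho(t)^n\,\E[Y_0\otimes Y_0].
\]
Let $\Xi$ be a centered Gaussian vector of the same space with the covariance of $Y_0$. Any real linear form $\lambda$ on this space extends to a complex linear form on $\M^{\otimes n}$, so $\lambda(Y_t)$ has covariance function $\rho(t)^n\,\E[\lambda(\Xi)^2]$. Lemma \ref{clt} and the Cram\'er--Wold device give
\begin{equation}\label{cvT}
\frac1{\sqrt T}\int_0^TY_t\,dt\cvd\sigma_n\Xi .
\end{equation}
By Proposition \ref{rep}, $M_T$ therefore converges to the centered Gaussian matrix
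\[
M_\infty=\sigma_n\Tr_{\alpha_n}(\Xi),
\]
which is Hermitian because $M_T$ is, by \eqref{defH}.

The moments of $\Xi$ are
\begin{equation}\label{key}
\E\big[\Xi^{\otimes k}\big]=N^{-nk/2}\sum_{\pi\in\Pi_{n,k}}F_\pi .
\end{equation}
Indeed, for $k=2$ this is Proposition \ref{cov} with $f=g$. In general, an entry of $\Xi^{\otimes k}$ is a product of $k$ entries of $\Xi$, one for each block, and \eqref{wick} expands its expectation over the pairings of the blocks. The case $k=2$ then expands the factor of each pair over the matchings of its two blocks. A pairing of the blocks, together with a matching for each pair, is exactly an element of $\Pi_{n,k}$.

We now prove 2), 3) and 1), in this order.
\medskip

2) Since $\Tr_{\alpha_m}$ is the multiplication map, $M_\infty^k=\sigma_n^k\Tr_{\alpha_{nk}}(\Xi^{\otimes k})$. By Lemma \ref{flip},
\[
\Tr_{\alpha_{nk}}(F_\pi)=\Tr_{\pi\alpha_{nk}}\big(I_N^{\otimes nk}\big)=N^{\cyc_0(\pi\alpha_{nk})}I_N .
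\]
So \eqref{moments} follows by applying $\Tr_{\alpha_{nk}}$ to \eqref{key}.
\medskip

3) Let $A$ be Hermitian, and let $B\in\M^{\otimes2n}$ be the tensor product with $A$ at places $n$ and $2n$ and $I_N$ elsewhere. By \eqref{defTr} and linearity,
\[
\big(\Tr(M_\infty A)\big)^2I_N=\sigma_n^2\Tr_{\tilde\alpha}\big((\Xi\otimes\Xi)B\big).
\]
By \eqref{key} and Lemma \ref{flip}, the expectation of the right-hand side is
\[
\sigma_n^2N^{-n}\sum_{\pi\in\Pi_{n,2}}\Tr_{\pi\tilde\alpha}(B).
\]
The permutation $\pi\tilde\alpha$ fixes $0$, and each of its other cycles contributes $N\tr(A^j)$, where $j$ is the number of its elements in $\{n,2n\}$. Hence
\[
\E\big(\Tr(M_\infty A)\big)^2=\sigma_n^2\big(a_{n,N}^2\tr(A^2)+b_{n,N}^2(\tr A)^2\big).
\]
On the other hand, $\E(\Tr(GA))^2=\tr(A^2)$ by \eqref{covW}, and $\E(\xi\Tr A)^2=(\tr A)^2$. The two sides of \eqref{dec} are thus centered Gaussian Hermitian matrices which give the same variance to every real linear form, so they have the same law.
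\medskip

1) The invariance follows from \eqref{dec} and from that of the GUE. Let $V$ be a Haar unitary matrix independent of $M_\infty$. By invariance, $VM_\infty V^*$ is independent of $V$. Diagonalize it measurably as $U_0^*DU_0$ and put $U=U_0V$. Then $M_\infty=U^*DU$, and the conditional law of $U$ given $(U_0,D)$ is the Haar measure.
\end{proof}

\begin{remark}
Proposition \ref{rep} holds for every permutation. Hence \eqref{cvT} shows, under the same assumptions, that the matrices $T^{-1/2}\int_0^TH_\alpha(X_t)\,dt$, $\alpha\in S_0(n)$, converge jointly in distribution to the Gaussian family $\sigma_n\Tr_\alpha(\Xi)$. All the mixed moments of this family are linear images of \eqref{key}.
\end{remark}

\begin{remark}
The proof in \cite{DR} computes $\lim_T\E\tr(M_T^k)$. This limit is not part of the theorem, but it is easily recovered. Cutting $[0,T]$ at the integers, we write an entry of $\sqrt TM_T$ as a sum of $\lceil T\rceil$ centered variables, bounded in every $L^p$. In the expansion of its absolute moment of order $2k$, a term vanishes unless each of its $2k$ indices is within distance $R+1$ of another one. This leaves $O(T^k)$ terms. So $(M_T)_{T\geq1}$ is bounded in every $L^p$, and $\E\tr(M_T^k)$ tends to \eqref{moments} by uniform integrability.
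\end{remark}

\end{document}
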